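# FedVS Revisited: Short Proofs of Straggler Resilience, Privacy, and Corrected Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

FedVS (Li, Yao and Liu, 2023) trains a split model on vertically partitioned data by computing on secret shares of rounded data and weights. Its convergence theorem asserts an $\mathcal O(1/\sqrt R)$ bound after $R$ rounds, through a concentration inequality and a perturbed descent lemma. That theorem cannot be proved at its intended strength: it is vacuous when read literally, and false when its assumptions are imposed along the training run. We prove a corrected theorem by summing the smoothness inequality and expanding one square, with no concentration inequality and no failure probability. The published inequality, with its learning rate and all its constants, follows under four explicit conditions. Counterexamples show that none of the four can be deleted. The straggler and privacy theorems hold as stated, and we prove each in a few lines.

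## 1 Introduction

In vertical federated learning (VFL), several clients own different features of the same samples. In its split form, each client maps its features to an embedding, and a server completes the model on the aggregated embeddings. Slow clients delay this aggregation, and the embeddings can expose private data.

The FedVS protocol of Li, Yao and Liu (2023), cited below as LYL, addresses both problems with Lagrange coded computing (LCC). LYL state four guarantees. Theorems 5.1–5.3 cover stragglers and privacy. Theorem 5.4 covers convergence; it has by far the longest proof, and we treat it as the main theorem. Because LCC works over a finite field, the clients must round their weights, and the convergence proof must control the resulting error. This leads to our question:

*How little is needed to prove the guarantees of FedVS?*

For stragglers and privacy, uniqueness of polynomial interpolation is enough. For convergence, one second-moment computation is enough, but the statement has to be corrected. Unbiased rounding of weights does not give unbiased gradients. At fixed precision, the squared gradient norm can therefore stay at a positive constant forever (Proposition 6.1).

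Accordingly, **we do not prove the unconditional rate that LYL intended, since it is false.** We prove the bound with the missing bias term (Theorem 5.4), recover the published inequality under explicit conditions (Corollary 5.5), and show that the rate costs $\frac14\log_2R+\mathcal O(1)$ fractional bits per weight in the worst case.

### Related works

**Coded secret sharing:** LCC is due to Yu et al. (2019). Its encoding is of the packed type of Franklin and Yung (1992), which extends Shamir (1979). Our privacy proof is Shamir's interpolation argument. It replaces the matrix and probability computations of LYL, and we claim no novelty for it.

**Inexact stochastic gradients:**

*General oracles:* Summing the smoothness inequality is the standard method for nonconvex stochastic gradient descent (Ghadimi and Lan, 2013). The work closest to ours is Ajalloeian and Stich (2020), who apply it to biased gradients and show that an error floor is unavoidable. Our proof is a variant of theirs, of similar length. At the FedVS learning rate their bound has leading constant $8/3$. We split the cross term differently and obtain the published $16/9$.

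*Rounded weights:* Error floors appear in the analyses of quantized training by H. Li et al. (2017) and of pruned training by Lin et al. (2020). Kong et al. (2026) study the bias caused by perturbed forward passes. The phenomenon is thus known, but we know of no earlier correction of the FedVS theorem.

## 2 Background and Motivations

### 2.1 Split vertical federated learning

The server owns parameters $W_0\in\mathbb R^{p_0}$, and client $n\in[N]$ owns $W_n\in\mathbb R^{p_n}$. Write $W=(W_0,\dots,W_N)$ and $P=\sum_{n\ge1}p_n$, and let $\nabla_n$ be the gradient in $W_n$. On the rounded data, the objective and its mini-batch version are
$$F=\frac1M\sum_{m=1}^Mf_m,\qquad F_{\mathcal B}=\frac1{|\mathcal B|}\sum_{m\in\mathcal B}f_m .$$
From a fixed $W^0$, FedVS performs the updates
$$W^{r+1}=W^r-\eta\nabla F_{\mathcal B_r}(\widehat W^r),\qquad \eta=\frac3{4L\sqrt R}.\tag{1}$$
Here $\widehat W^r$ is $W^r$ with the client weights stochastically rounded. The batch $\mathcal B_r$ is a uniform subset of $[M]$ of size $|\mathcal B|$, independent of the past and of the rounding. When batches consist of coded rows, $f_m$ denotes the mean loss of the samples packed in row $m$.

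For a minimizer $W^*$ of $F$, put
$$D=F(W^0)-F(W^*),\qquad A=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(W^r)\|^2 .$$
Theorem 5.4 of LYL asserts, with probability at least $1-\delta$, that
$$A\le\frac{16LD}{9\sqrt R}+\frac{\sum_{n=0}^N(2L^2\gamma^2\sigma^2+2V_n)}{\sqrt R},\qquad V_n=\frac{32L^2\left(\log(2p_n/\delta)+\frac14\right)}{|\mathcal B|}.\tag{2}$$
The constants $L,\gamma,\sigma$ come from the assumptions recalled in Section 5.2. Both sides of (2) are deterministic, so for each $\delta\in(0,1)$ it is simply true or false.

### 2.2 Bias and constant challenges

**Challenge 1: The cross term.** With exact gradients, Lemma B.2 of LYL says that one step decreases $F$ by at least $(\frac32\eta-L\eta^2)\|\nabla F\|^2$. The actual decrease is $\eta\|\nabla F\|^2+\mathcal O(\eta^2)$, so the lemma is false. Its proof bounds the inner product of the gradient and the gradient error in the wrong direction. This inner product carries the rounding bias.

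**Challenge 2: The roles of $L$.** The assumptions make $L$ a Lipschitz constant for each block $\nabla_nf_m$. The published proof also uses it for the whole gradient, and as a bound on gradient size. Indeed, $V_n$ is the squared deviation bound of Kohler and Lucchi (2017), whose constant is a Lipschitz constant of the losses themselves. We keep these three roles separate.

## 3 Preliminaries

**Interpolation.** Evaluation at $d$ distinct points of $\mathbb F_p$ is a bijection from the polynomials of degree less than $d$ onto $\mathbb F_p^d$. We apply this entrywise to matrices.

**Smoothness.** If $\nabla F$ is $\Lambda$-Lipschitz, integration along a segment gives
$$F(W-\eta g)\le F(W)-\eta\langle\nabla F(W),g\rangle+\tfrac12\Lambda\eta^2\|g\|^2.\tag{3}$$

**Stochastic rounding.** With $l_w\ge0$ fractional bits, the grid spacing is $\Delta=2^{-l_w}$. For $z=(j+\theta)\Delta$ with $j\in\mathbb Z$ and $0\le\theta<1$, the rounded value $Q(z)$ is $(j+1)\Delta$ with probability $\theta$, and $j\Delta$ otherwise. Hence
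$$\mathbb EQ(z)=z,\qquad \mathbb E(Q(z)-z)^2=\theta(1-\theta)\Delta^2\le\Delta^2/4.\tag{4}$$

## 4 Protocol Description

We recall the parts of FedVS that the proofs use. Fix $K,T\ge1$ with $N\ge2(K+T-1)+1$, and distinct points $\beta_1,\dots,\beta_{K+T},\alpha_1,\dots,\alpha_N\in\mathbb F_p$. As in LYL, $p$ is large enough to prevent overflow.

### 4.1 Data preparation

Client $n$ collects the quantized powers of its features in a matrix $\overline X_n$, with row blocks $\overline X_{n,1},\dots,\overline X_{n,K}$. Let $\Phi_n$ be the polynomial of degree less than $K+T$ whose values are these blocks at $\beta_1,\dots,\beta_K$, and independent uniform masks at $\beta_{K+1},\dots,\beta_{K+T}$. Client $j$ receives $\Phi_n(\alpha_j)$.

### 4.2 Training operations

In each round, client $n$ likewise forms a polynomial $\Gamma_n$. It equals the quantized weight matrix $\overline W_n$ at each of $\beta_1,\dots,\beta_K$, and fresh masks at the other $T$ points. Client $j$ receives $\Gamma_n(\alpha_j)$ for all $n$ and uploads $\psi(\alpha_j)$, where
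$$\psi=\sum_{n=1}^N\Phi_n^{(\mathcal B)}\Gamma_n$$
and the superscript selects the rows in the batch. The server decodes the summed embeddings, and backpropagation gives (1).

## 5 Theoretical Analyses

Theorems 5.1–5.4 carry the same numbers as their counterparts in LYL.

### 5.1 Straggler resilience and privacy analysis

**Theorem 5.1 (Straggler resilience).** *If at most $N-2(K+T-1)-1$ uploads are missing, the server recovers the exact sum of all $N$ quantized embeddings.*

*Proof.* Since $\deg\psi\le2(K+T-1)$, the remaining uploads determine $\psi$. They therefore determine $\psi(\beta_k)=\sum_n\overline X_{n,k}^{(\mathcal B)}\overline W_n$ for every $k\in[K]$. ∎

**Theorem 5.2 (Privacy against colluding clients).** *In any round, the data and model shares of at most $T$ clients have zero mutual information with $(\overline X_n,\overline W_n)_{n\in[N]}$.*

*Proof.* Enlarge the coalition to $T$ clients, and condition on all data and current models. The masks remain uniform, because decoding is exact and so no mask affects the models. Each sharing polynomial now has $K$ fixed values, and its values at any $T$ further points parametrize it bijectively. The masks are one such set of values, and the coalition's shares are another. The shares are therefore jointly uniform, whatever the data and models are. ∎

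**Theorem 5.3 (Privacy against curious server).** *Each single upload has zero mutual information with $(\overline X_n,\overline W_n)_{n\in[N]}$.*

*Proof.* It is a function of one client's shares and the independent batch. Apply Theorem 5.2. ∎

Like the formal statements in LYL, these theorems concern shares and single uploads. They do not cover the broadcast gradients or the server's joint view of all uploads.

### 5.2 Convergence analysis

LYL make four assumptions.

**Assumption 1 (Rounding):** $\mathbb E(Q(z)-z)^2\le\gamma^2z^2$ for all real $z$.

**Assumption 2 (Smoothness):** Every $\nabla_nf_m$ is $L$-Lipschitz in $W$.

**Assumption 3 (Minimum):** $F$ has a global minimizer $W^*$.

**Assumption 4 (Bounded parameters):** $\|W^r\|\le\sigma$ throughout training.

For $0<z<\Delta$, equation (4) turns Assumption 1 into $\Delta/z-1\le\gamma^2$, which fails as $z\to0$. Read literally, the published theorem is therefore vacuously true. To give it content, we require Assumption 1 only at the client weights that occur in the run. Proposition 6.1 also covers the other natural reading, in which $Q$ is replaced by an unbiased operator satisfying Assumption 1 everywhere.

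Let $\kappa L$ be a Lipschitz constant of $\nabla F$. By Assumption 2 we may take $1\le\kappa\le\sqrt{N+1}$, and we do so. Draw $r$ uniformly from $\{0,\dots,R-1\}$, independently of the run, and split the update direction as
$$g=\underbrace{\nabla F(W^r)}_{a}+\underbrace{\nabla F(\widehat W^r)-\nabla F(W^r)}_{b}+\underbrace{\nabla F_{\mathcal B_r}(\widehat W^r)-\nabla F(\widehat W^r)}_{u}.$$
Then $A=\mathbb E\|a\|^2$. Define the sampling variance, rounding error and rounding bias by
$$v=\mathbb E\|u\|^2,\qquad\rho^2=\mathbb E\|\widehat W^r-W^r\|^2,\qquad\zeta^2=\mathbb E\big\|\mathbb E[b\mid W^r]\big\|^2.$$
All are finite, since a run has finitely many outcomes. By Jensen's inequality and smoothness,
$$\zeta^2\le\mathbb E\|b\|^2\le\kappa^2L^2\rho^2.\tag{5}$$

**Theorem 5.4 (Convergence of FedVS, corrected).** *Under Assumptions 2 and 3, for $R\ge4\kappa^2$,*
$$A\le\frac{16LD}{9\sqrt R}+\frac{\kappa\,(\kappa^2L^2\rho^2+v)}{2\sqrt R}+\frac{16}3\zeta^2.\tag{6}$$

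*Proof.* Put $t=\kappa L\eta\le\frac38$. Summing (3) over the rounds and using $F(W^R)\ge F(W^*)$ gives
$$\mathbb E\langle a,g\rangle\le\frac D{\eta R}+\frac t2\,\mathbb E\|g\|^2.$$
Substitute $g=a+b+u$. The cross terms containing $u$ vanish, because $u$ has mean zero given $W^r$ and $\widehat W^r$. This leaves
$$\Big(1-\frac t2\Big)A\le\frac D{\eta R}+\frac t2\big(\mathbb E\|b\|^2+v\big)-(1-t)\,\mathbb E\langle a,b\rangle.\tag{7}$$
The left side is at least $\frac{13}{16}A$. Since $a$ is a function of $W^r$, Cauchy–Schwarz gives
$$|\mathbb E\langle a,b\rangle|\le\zeta\sqrt A\le\tfrac1{16}A+4\zeta^2.$$
Subtract $\frac1{16}A$, multiply by $\frac43$, and insert (5) and the value of $\eta$. ∎

**Size of the error terms.** By (4), we always have $\rho^2\le P\Delta^2/4$. Assumptions 1 and 4 also give $\rho\le\gamma\sigma$.

If $\|\nabla f_m\|\le G$ at all rounded iterates, then
$$v\le G^2/|\mathcal B|.\tag{8}$$
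Indeed, the vectors $\nabla f_m-\nabla F$ have mean square at most $G^2$. They also sum to zero, so two distinct random draws have nonpositive expected inner product. Under Assumption 4 the rounded iterates lie in the ball of radius $\sigma+\sqrt P$, so such a $G$ exists independently of $R$ and $l_w$.

Thus the four assumptions of LYL alone give $A\le\mathcal O(1/\sqrt R)+\frac{16}3\kappa^2L^2\gamma^2\sigma^2$. The limiting constant can be sharpened. Dividing (7) by $1-t/2$ gives $A\le\mathcal O(1/\sqrt R)+\zeta\sqrt A$, and hence
$$\limsup_{R\to\infty}A\le\kappa^2L^2\gamma^2\sigma^2.\tag{9}$$

**Corollary 5.5 (The published inequality).** *Suppose Assumptions 2 and 3 hold, together with:*

- *(a) $\|\nabla_nf_m\|\le L$ for all $n$ and $m$;*
- *(b) $\kappa\le100$, which is automatic when $N<10^4$;*
- *(c) $R\ge4\kappa^2$;*
- *(d) $4^{l_w}\ge P|\mathcal B|\sqrt R$.*

*Then (2) holds for every $\delta\in(0,1)$ and all $\gamma,\sigma\ge0$.*

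*Proof.* Let $U=(N+1)L^2/(|\mathcal B|\sqrt R)$. By (a), (b) and (8), the term of (6) containing $v$ is at most $50U$. By (d), $\kappa^2L^2\rho^2\le U/4$. So by (c) and (5), the two rounding terms total at most $(\frac14+\frac{16}3)U/4<2U$. The second term of (2) is at least $64(\log2+\frac14)U>60U$. ∎

### 5.3 Complexity analysis

**Precision needed for the rate.** Take $l_w\ge\frac14\log_2R$. Then $\rho^2\le P/(4\sqrt R)$, and Theorem 5.4 gives $A=\mathcal O(1/\sqrt R)$ under Assumptions 2–4. Conditions (a) and (b) are needed only to match the constants in (2). Section 6 shows that this many bits are necessary, up to an additive constant.

**Cost to the protocol.** Each extra fractional bit doubles the range of the quantized embeddings, and so adds about one bit to a field element. The number of field operations and the thresholds in Theorems 5.1–5.3 are unchanged.

## 6 Evaluation on a Hard Instance

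**Proposition 6.1 (Error floor).** *For every $L>0$, $N$ and $l_w$, there is a FedVS instance satisfying Assumptions 1–4 along the run, with $\kappa=1$, such that*
$$A=L^2\gamma^2\sigma^2=L^2\Delta^2/4\qquad\text{for every }R.$$
*The same run arises from an unbiased operator that satisfies Assumption 1 for all real $z$.*

*Proof.* Give each party one scalar weight. In every sample, let client 1 have feature $N$ and the other clients have feature $0$. The average embedding is then client 1's weight $w$. Let every sample have the loss
$$\varphi(w)=L\int_0^w\max\{0,\min(z,\Delta-z)\}\,dz.$$
Its derivative is $L$-Lipschitz, and $\varphi\ge\varphi(0)=0$.

Start at $w=\Delta/2$, with all other weights zero. The rounded weight is $0$ or $\Delta$, and $\varphi'$ vanishes at both. The model therefore never moves, although $\varphi'(\Delta/2)=L\Delta/2$. Assumptions 1 and 4 hold along this run with $\gamma=1$ and $\sigma=\Delta/2$.

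For the last claim, redefine $Q(z)=z$ when $|z|<\Delta/2$. The run is unchanged, and (4) now gives Assumption 1 everywhere with $\gamma=1$. ∎

**Comparison with the bounds.** The right side of (2) tends to zero, so (2) is false on this instance for large $R$. The instance satisfies (a)–(c) when $R\ge4$, so condition (d) cannot be deleted. It also attains (9) with equality.

**Precision–accuracy tradeoff.** In this family, $v=0$, $D\le L/8$ and $\sigma\le\frac12$ for all $l_w$. A bound $A\le C/\sqrt R$ with $C$ uniform over the family forces $4^{l_w}\ge L^2\sqrt R/(4C)$. That is, $l_w\ge\frac14\log_2R-\mathcal O(1)$.

Appendix A shows that the floor persists for a strongly convex loss. Appendix B treats conditions (a)–(c).

## 7 Conclusion

The straggler and privacy theorems of FedVS follow directly from interpolation. Its convergence theorem needs a bias term, and with that term it follows from one summed inequality and one expanded square. The published rate is restored when the weight precision grows as $\frac14\log_2R$ bits, and this growth is necessary in the worst case.

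## Appendix

### A A strongly convex loss with an error floor

Use the architecture of Proposition 6.1. Put $c=3\Delta/2$, start at $w^0=c$, and define the loss by
$$\varphi'(w)=\tfrac{2L}3(w-c)+\tfrac L3\max\{0,\tfrac\Delta2-|w-c|\}.$$
The slopes of $\varphi'$ lie in $[L/3,L]$, so $\varphi$ is strongly convex and $L$-smooth.

The second summand vanishes on the grid. Hence $y_r=w^r-c$ satisfies
$$y_{r+1}=(1-\tau)y_r-\tau\xi_r,\qquad\tau=\frac1{2\sqrt R},\qquad\xi_r=Q(w^r)-w^r.$$
Given the past, $\xi_r$ has mean zero, variance at most $\Delta^2/4$, and absolute value at most $\Delta$. Induction gives $|y_r|\le\Delta$ and $\mathbb Ey_r^2\le\tau\Delta^2/4$.

The first bound gives Assumptions 1 and 4 along the run, with $\gamma=1$ and $\sigma=5\Delta/2$. The second gives $A\to\varphi'(c)^2=L^2\Delta^2/36>0$ as $R\to\infty$.

### B Conditions (a)–(c) cannot be deleted

Each example below satisfies Assumptions 1–4 along the run and the other three conditions of Corollary 5.5, yet violates (2). Throughout, $\delta$ is fixed and each party has one scalar weight. Weights absent from the loss start and remain at zero.

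We take $l_w$ large enough that (d) holds and every client weight that occurs lies on the grid. Any $\gamma>0$ is then admissible. Let $\chi$ be the Huber function with $\chi(0)=0$ and $\chi'(s)=\max\{-\frac12,\min(s,\frac12)\}$.

**Without (a).** Let $w$ be the server's weight. Take two samples with losses $\frac L2(w\mp q)^2$, where $q>0$, and let $|\mathcal B|=1$, $w^0=0$ and $R=4$. Then $\kappa=1$, $D=0$, and
$$w^{r+1}=\tfrac58w^r\pm\tfrac38q$$
with independent fair signs. So $|w^r|\le q$, and $\mathbb E(w^r)^2\ge(3q/8)^2$ for $r\ge1$. Thus $A\to\infty$ as $q\to\infty$. With $\sigma=q$ and $\gamma=1/q$, the right side of (2) does not depend on $q$.

**Without (b).** Let $N=4^k$, $R=9N$ and $|\mathcal B|=1$. Give every client feature $1$, so that $s=N^{-1/2}\sum_{n\ge1}w_n$ is $\sqrt N$ times the average embedding. Take two samples with losses $L\sqrt N(\chi(s)\pm s/2)$.

Each client's gradient is $L(\chi'(s)\pm\frac12)$, which is $L$-Lipschitz and bounded by $L$. Here $\kappa=\sqrt N$, so (c) holds. Starting from zero, we have $D=0$ and, by induction,
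$$s^{r+1}=\tfrac34s^r\mp\tfrac18,\qquad\|W^r\|=|s^r|\le\tfrac12.$$
The client weights $s^r/2^k$ take finitely many dyadic values, so a suitable $l_w$ exists.

For $r\ge1$ we have $\mathbb E\|\nabla F(W^r)\|^2=NL^2\,\mathbb E(s^r)^2\ge NL^2/64$. With $\gamma=1$ and $\sigma=\frac12$, the right side of (2) is $\mathcal O(L^2\sqrt N)$. So (2) fails for large $N$.

**Without (c).** Let $R=1$, and give every sample the loss $L\chi(w)$, where the server's weight $w$ starts at $\frac12$. Then $\kappa=1$, $A=L^2/4$ and $D=L/8$. The first term of (2) is $2L^2/9<A$. The second term tends to zero as $\gamma\to0$ and $M=|\mathcal B|\to\infty$.
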